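# Noisy Directional Learning and the Nash Bargaining Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Nash demand game when players move their demands up the gradient of expected payoff, with small normal errors whose variances stand in arbitrary fixed ratios. The game is not smoothed and is not a potential game. Utilities are smooth and concave, and the Nash bargaining solution is interior. For any number of players and a smooth convex feasible set, all logit equilibria converge to that solution as the noise vanishes. For two players who divide a pie, with demands bounded away from zero, learning finds the solution from any initial densities under which agreement has positive probability, provided the noise is small enough. Agreements are then concentrated near the Nash solution except during a total time that is bounded independently of the noise. After a time polynomial in the inverse noise level, agreement is also nearly certain, and it remains so. The proof uses a new approximate Liapunov function, built from the area enclosed by the two expected payoff functions.

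*Keywords*: Nash program; demand game; noisy directional learning; logit equilibrium; equilibrium selection

*JEL classification*: C62; C73; C78

## I. Introduction

A theory of learning has most to contribute in games where equilibrium says least. The demand game of Nash (1953) is the standard example. Players state demands, which are met if they are compatible, and otherwise everyone gets nothing. Every exact division of the pie into positive shares is a strict equilibrium. There are also mixed equilibria in which negotiations often fail. The question is whether players who only grope toward higher payoffs will settle on a particular division, and how long they will take.

Nash obtained the solution of his 1950 paper by smoothing the boundary of the feasible set. Carlsson (1991) and Van Essen (2014) add exogenous errors to the demands instead. These arguments presume equilibrium play in a perturbed game. Young (1993) gave a dynamic argument, in which rare mistakes select a weighted Nash solution whose weights depend on the players' sample sizes. This approach is developed by Agastya (1999) for coalitional games and by Binmore, Samuelson and Young (2003). Hwang and Rey-Bellet (2021) obtain the Nash solution under logit mistakes, and a different solution when mistakes are intentional; see also Hwang, Lim, Neary and Newton (2018).

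In these evolutionary models a convention changes only when enough mistakes coincide. The waiting time therefore grows without bound as mistakes become rare, a difficulty stressed by Ellison (1993). Under logit choice it is exponential in the inverse error parameter. The replicator dynamic does not rely on rare events, but it can be trapped in inefficient mixtures of modest and greedy demands; see Skyrms (1996). Nax (2015) obtains a quadratic waiting time from a directional adjustment rule, which selects an almost equal split.

We take the learning model of Anderson, Goeree and Holt (2004), henceforth AGH, without change. Decisions in that model drift in the direction of higher expected payoff and are disturbed by Brownian noise. Its steady states are the logit equilibria of McKelvey and Palfrey (1995), and AGH give a Liapunov function for potential games. Outside that class, the process can oscillate even in zero-sum games (Mourrat and Pillaud-Vivien, 2026). The convergence results of Seo, Shin, Monmarché and Choi (2026) and Wang and Chizat (2026) are local and concern smooth payoffs. For the two-person demand game, Cabelka (2001) proves that a logit equilibrium exists and is unique when errors are large, and studies small errors numerically.

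The reason to expect selection is simple. At a convention, each side edges upward until it runs into the other side's demands. Both sides meet this resistance at the same marginal rate. A player with utility $u_i$ gains $u_i'$ from asking for more and loses $u_i$ in a conflict, so the side with the larger ratio $u_i'/u_i$ pushes the other back. This is the concession principle of Zeuthen (1930) and Harsanyi (1956), and the ratio is the "boldness" of Aumann and Kurz (1977). The ratios are equal at the Nash solution. The difficulty is that play need not resemble a convention. It may split into several groups, and a player whose demand is never met has no payoff gradient to follow.

Our main result, Proposition 4, deals with these possibilities for two players who divide a pie, with demands bounded away from zero. Fix any positive lower bound on the initial probability of agreement, and let the noise be small. Then the terms of agreement are close to the Nash solution at all times outside a set whose length is bounded independently of the noise. After a polynomial time, disagreement is rare as well. Fixed differences in learning speeds and error rates confer no bargaining power in the limit.

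Section II presents the model and shows that, for any number of players, all steady states approach the Nash solution. Section III contains the dynamic analysis, and Section IV concludes.

## II. Adjustment and Equilibrium in the Demand Game

There are $n\ge2$ players. Player $i$ demands $x_i\in[x_L,x_H]$, where $x_L\geq0$. The utility $u_i$ is continuous and concave on $[0,x_H]$, with $u_i(0)=0$, and is smooth with $u_i'>0$ on $(0,x_H]$. Demands are met if they lie in $S=\{x:\Gamma(x)\le1\}$, and otherwise all payoffs are zero. The function $\Gamma$ is convex and continuously differentiable, with positive partial derivatives. Division of a pie is the case $\Gamma(x)=\sum_i x_i$. The *Nash solution* $x^*$ maximizes $\prod_i u_i(x_i)$ over feasible demands. We assume that $x_L<x_i^*<x_H$ for all $i$.

Players are drawn independently from large populations, one for each role, with densities $f_i$. The expected payoff from a demand $x_i$ is

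$$\pi_i(x_i)=u_i(x_i)\,p_i(x_i),\qquad p_i(x_i)=\Pr(x\in S\mid x_i).\tag{1}$$

Following AGH, demands evolve according to

$$dx_i=\pi_i'(x_i,t)\,dt+\sqrt{2\nu_i}\,dB_i,\tag{2}$$

with reflection at $x_L$ and $x_H$. The $B_i$ are independent Brownian motions, and a prime denotes a derivative with respect to the decision. The densities satisfy the Fokker–Planck equations

$$\partial_tf_i=-j_i',\qquad j_i=\pi_i'f_i-\nu_if_i',\qquad j_i(x_L)=j_i(x_H)=0.\tag{3}$$

The steady states are the logit equilibria:

$$f_i=\exp(\pi_i/\nu_i)/Z_i,\qquad Z_i=\int\exp(\pi_i/\nu_i).\tag{4}$$

We write $\nu_i=\gamma_i\nu$, where the $\gamma_i>0$ are arbitrary and fixed, and consider small $\nu$. Unequal learning speeds are already included: multiplying the drift in (2) by a constant amounts to rescaling $u_i$, which does not move $x^*$. The letters $c$ and $C$ denote positive constants that depend only on the game and the $\gamma_i$. They may change from line to line, and subscripts indicate any further dependence.

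The game has no potential.[^1] It does have a weighted distance from $x^*$ that the drift cannot increase, in the spirit of Rosen (1965). Let $\alpha_i=u_i'/u_i$. This function satisfies $\alpha_i'\le-\alpha_i^2\le-c$, and it tends to infinity at zero because $\log u_i$ is unbounded there. Choose $x_0>0$ so small that $(x_i^*-x_0)\alpha_i(x_0)\ge n$ for all $i$, and define

$$z_i=x_i-x_i^*,\qquad \varphi_i(x_i)=\frac{z_i}{u_i(\max\{x_i,x_0\})}.$$

**Proposition 1.** *For any absolutely continuous densities,*

$$\sum_i\int\varphi_i\,j_i\;\le\;-c\,E\big[|x-x^*|^2\,\mathbf 1_S\big]+C\nu.\tag{5}$$

*Proof*: The function $\varphi_i$ is Lipschitz and $\varphi_i(x_L)\le0\le\varphi_i(x_H)$. Integration by parts therefore gives $-\nu_i\int\varphi_if_i'\le C\nu$.

Let $e=\nabla\Gamma/|\nabla\Gamma|$, and let $d\sigma$ be surface measure on the frontier $\Gamma=1$, weighted by $\prod_jf_j$. Differentiating (1),

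$$\sum_i\int\varphi_i\pi_i'f_i=E\Big[\mathbf 1_S\sum_i\varphi_iu_i'\Big]-\int_{\Gamma=1}\sum_i\varphi_iu_ie_i\,d\sigma .$$

We have $\varphi_iu_i\ge z_i$ and $e_i>0$, and convexity gives $z\cdot e\ge0$ on the frontier. Hence the last integral is non-negative.

Now take $x\in S$. Optimality of $x^*$ implies $\sum_iz_i\alpha_i(x_i^*)\le0$. If all $x_i\ge x_0$, it follows that

$$\sum_i\varphi_iu_i'\le\sum_iz_i\,[\alpha_i(x_i)-\alpha_i(x_i^*)]\le-c|z|^2.$$

If some $x_i<x_0$, its term is at most $-n$. Every other term is at most 1, since $x_ju_j'\le u_j$ by concavity. The sum is then at most $-1\le-c|z|^2$. Q.E.D.

Along a solution of (3), the left side of (5) is the time derivative of $\Phi=\sum_iE\int_{x_i^*}^{x_i}\varphi_i$. In a steady state it is zero, so agreements away from $x^*$ are rare. This alone would allow all agreements to be rare. Independence and the logit form exclude that possibility.

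**Proposition 2.** *A logit equilibrium exists for every $\nu>0$. For every $\varepsilon>0$ and all sufficiently small $\nu$, every logit equilibrium satisfies*

$$\Pr\big(x\in S\text{ and }|x-x^*|\le\varepsilon\big)\ge1-\varepsilon.$$

*Proof*: The logit map in (4) is continuous on profiles of densities in $L^1$. Its image is relatively compact by Helly's theorem, since each $p_i$ is bounded and monotone. Schauder's theorem gives a fixed point. At any fixed point the densities are bounded, so the $p_i$ are Lipschitz and the $f_i$ are absolutely continuous. Proposition 1 then gives $E[|z|^2\mathbf 1_S]\le C\nu$.

Take any sequence of equilibria with $\nu\to0$. Passing to a subsequence, assume that each $Z_i$ either is bounded or tends to infinity. If $Z_i$ is bounded, then $f_i\ge1/Z_i$ is bounded away from zero. If $Z_i\to\infty$, then for any $R,\eta>0$,

$$\Pr(z_i>\eta)\le\Pr(\pi_i\le R\nu)+\frac{E[\pi_i\mathbf 1_{z_i>\eta}]}{R\nu}\le\frac{Ce^{R/\gamma_i}}{Z_i}+\frac{C}{R\eta^2},$$

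so $\Pr(z_i>\eta)\to0$. In both cases $\Pr(z_i\le\eta)$ is eventually bounded away from zero.

Given $\xi>0$ and a player $j$, choose $\eta>0$ such that $x\in S$ whenever $z_j\le-\xi$ and $z_i\le\eta$ for all $i\ne j$. By independence,

$$\Pr(z_j\le-\xi)\prod_{i\ne j}\Pr(z_i\le\eta)\le C\nu/\xi^2 .$$

Thus $\Pr(z_j\le-\xi)\to0$. Since $x_j^*>x_L$, this is impossible for small $\xi$ if $Z_j$ is bounded. Hence all $Z_j\to\infty$, and $x\to x^*$ in probability.

It follows that $p_i\to1$ uniformly on $[x_i^*-2\xi,x_i^*-\xi]$ for each small $\xi$. Therefore $\liminf\nu_i\log Z_i\ge u_i(x_i^*)$. By (4), the probability that $\pi_i<u_i(x_i^*)-\xi$ tends to zero, so $\liminf E\pi_i\ge u_i(x_i^*)$. But $E\pi_i=u_i(x_i^*)\Pr(x\in S)+o(1)$, and so $\Pr(x\in S)\to1$. Q.E.D.

## III. Stability Analysis

We now ask whether learning reaches this outcome. Let two players divide a pie, with $x_L>0$ and $x_H=1-x_L$. It is convenient to measure both decisions by player 1's share. Let $X=x_1$ be player 1's demand and $Y=1-x_2$ player 2's offer. Agreement occurs when $X\le Y$, and its probability is denoted by $A$.

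Put $u(x)=u_1(x)$ and $w(y)=u_2(1-y)$. Both functions are smooth, concave and positive on $[x_L,x_H]$, with $u'>0>w'$. The Nash product $N=uw$ has $N''<0$. We now write $x^*$ for its maximizer and $N^*$ for its maximum. The ratios $\alpha=u'/u$ and $\beta=-w'/w$ satisfy $\alpha'\le-c$ and $\beta'\ge c$, and they take a common value $\lambda>0$ at $x^*$.

Let $f$ and $g$ be the densities of $X$ and $Y$, and set $F(x)=\Pr(X\le x)$ and $H(x)=\Pr(Y\ge x)$. Then $\pi_1=uH$ and $\pi_2=wF$, and (3) becomes

$$\partial_tF=-fv_1,\quad\partial_tH=gv_2,\qquad v_1=\pi_1'-\nu_1\frac{f'}f,\quad v_2=\pi_2'-\nu_2\frac{g'}g,\tag{6}$$

with $fv_1=gv_2=0$ at the endpoints. For small $\nu$ and any continuous initial densities, (6) has a unique global solution, whose densities are smooth and positive for $t>0$ (see the Appendix). We measure the speed at which the distributions move by

$$D=\int(fv_1^2+gv_2^2).$$

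The marginal cost of conflict enters $fv_1$ as $-ufg$ and enters $gv_2$ as $wfg$. These terms can be very large, but they cancel once each is divided by the player's stake:

$$\frac{fv_1}u+\frac{gv_2}w=\alpha Hf-\beta Fg-\nu_1\frac{f'}u-\nu_2\frac{g'}w.\tag{7}$$

We use this identity in two ways. First, the function $P=\nu_1f/u+\nu_2g/w$ has $\int P\le C\nu$. By (7) and the Cauchy–Schwarz inequality, it also has $\int|P'|\le C\sqrt{1+D}$. Hence

$$\max f+\max g\le C\sqrt{1+D}\,/\nu.\tag{8}$$

Second, multiply (7) by a Lipschitz function $\psi$ with $\psi(x_L)\le0\le\psi(x_H)$, and integrate by parts:

$$\int\psi\Big(\frac{fv_1}u+\frac{gv_2}w\Big)\le E\Big[\big(\psi(X)\alpha(X)-\psi(Y)\beta(Y)\big)\mathbf 1_{X\le Y}\Big]+\nu_1\!\int\!\Big(\frac\psi u\Big)'f+\nu_2\!\int\!\Big(\frac\psi w\Big)'g.\tag{9}$$

The left side is at most $C\max|\psi|\sqrt D$ in absolute value. It is also the time derivative of the bounded quantity $E\int_{x_L}^X\psi/u+E\int_{x_L}^Y\psi/w$.

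Suppose $\psi(x)$ is $x-x^*$, or its truncation to an interval $[-\xi,\xi]$. Adding and subtracting $\lambda$ shows that, for $x\le y$,

$$\psi(x)\alpha(x)-\psi(y)\beta(y)\le-c\,\big[\psi(x)^2+\psi(y)^2+\psi(y)-\psi(x)\big].\tag{10}$$

Define

$$Q=E\Big[\big((X-x^*)^2+(Y-x^*)^2+Y-X\big)\mathbf 1_{X\le Y}\Big],$$

which measures agreements that are wasteful or far from the Nash solution. The untruncated case of (9) and (10) gives

$$Q\le C(\nu+\sqrt D),\qquad\int_0^TQ\,dt\le C(1+\nu T).\tag{11}$$

These bounds say nothing about how often the players agree. For that we need a substitute for the potential. As $x$ runs from $x_L$ to $x_H$, the point $(\pi_1(x),\pi_2(x))$ traces a curve from one axis to the other. The signed area between this curve and the axes is

$$L=\int\pi_1\,\pi_2'\,dx=E\Big[\Big(N(X)+\int_X^Yuw'\Big)\mathbf 1_{X\le Y}\Big].$$

At a pure convention the region is a rectangle, and $L$ is the Nash product. In general, since $N''$ and $uw'$ are negative and continuous,

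$$N^*A-CQ\le L\le N^*A-cQ.\tag{12}$$

AGH add entropy to the expected potential. We add entropy to the area, weighting each player's entropy by the *opponent's* utility:

$$\Lambda=L-\nu_1\int w\,(f\log f-f)-\nu_2\int u\,(g\log g-g).$$

By (8), for small $\nu$,

$$L-C\nu\log\frac{1+D}{\nu}\le\Lambda\le L+C\nu.\tag{13}$$

**Proposition 3.** *For small $\nu$, every solution of (6) satisfies*

$$\frac{d\Lambda}{dt}\ge cD-C\nu^2\log^2(1/\nu)\tag{14}$$

*for $t>0$. Moreover, whatever the initial densities,*

$$\int_0^T\sqrt{1+D}\,dt\le C(1+T).\tag{15}$$

*Proof*: Since $\partial_t\pi_2$ vanishes at the endpoints, integration by parts gives

$$\frac{dL}{dt}=\int(\pi_2'\,\partial_t\pi_1-\pi_1'\,\partial_t\pi_2)=\int(ugv_2\pi_2'+wfv_1\pi_1').$$

The first entropy term has time derivative $-\nu_1\int(w\log f)'fv_1$, and the second is analogous. Adding the three derivatives,

$$\frac{d\Lambda}{dt}=\int(wfv_1^2+ugv_2^2)-\nu_1\int w'fv_1\log f-\nu_2\int u'gv_2\log g.$$

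The first integral is at least $cD$. The function $s\log^2s$ is bounded on $(0,1]$. So by (8) and Cauchy–Schwarz, the other two terms are bounded in absolute value by

$$C\nu\sqrt D\,\big[\log(1/\nu)+\log(1+D)\big]\le C\nu\sqrt D\log(1/\nu)+C\nu D.$$

Young's inequality gives (14).

Since $L$ is bounded, (13) implies $1+\Lambda^2\le C\sqrt{1+D}$. With (14), this yields $\frac d{dt}\arctan\Lambda\ge c\sqrt{1+D}-C$. Integration gives (15). Q.E.D.

The size of the error in (14) is important. Demands that are never met move only by diffusion, on a time scale of $1/\nu$. Over that time scale, and much longer ones, $\Lambda$ can fall only negligibly.

Two further facts are proved in the Appendix. The first says that agreement cannot die out faster than $1/t$.

**Lemma 1.** *Fix $\delta\in(0,1]$ and $T_0>0$, and let $\nu$ be sufficiently small. If $A(0)\ge\delta$, then $A(t)\ge c\delta^3/(1+t)$ at every $t\in(0,T_0]$ with $D(t)\le\nu^{-2}$. The constant $c$ does not depend on $\delta$ or $T_0$.*

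The second says that a lasting group of agreeing players absorbs almost everyone else.

**Lemma 2.** *Fix $a\in(0,1]$, $\rho\in(0,a/8]$ and $B>0$. There is an $R\geq 1$ such that, for sufficiently small $\nu$, the following holds. If $A\ge a$ throughout a time interval of length $R^2\nu^{-3/2}$, and $\int D\,dt\le B$ over that interval, then at some time in the interval $A\ge1-5\rho$ and $D\le\nu$.*

We can now state the main result. Call the outcome an *$\varepsilon$-Nash agreement* if $x^*-\varepsilon\le X\le Y\le x^*+\varepsilon$.

**Proposition 4.** *Consider the two-player game of this section. For every $\delta,\varepsilon\in(0,1)$ there are positive constants $\bar\nu$, $T$ and $K$ such that, for all $\nu<\bar\nu$ and all continuous initial densities with $A(0)\ge\delta$:*

*(i) conditional on agreement, the probability of an $\varepsilon$-Nash agreement is at least $1-\varepsilon$ at all times $t\geq0$ outside a set of total length at most $T$;*

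*(ii) the unconditional probability of an $\varepsilon$-Nash agreement is at least $1-\varepsilon$ at every time $t\ge K\nu^{-3/2}$.*

*Proof*: We first show that $\Lambda$ becomes positive in bounded time. Let $\mathcal T$ be the set of $t\in(0,T_0]$ with $D(t)\le\nu^{-2}$. By (15), its complement in $(0,T_0]$ has length at most $C\nu(1+T_0)$. Lemma 1, (11) and (12) give

$$\int_{\mathcal T}L\,dt\ge c\delta^3\log(1+T_0)-C-C\nu(1+T_0).$$

Choose $T_0$, depending on $\delta$ but not on $\nu$, so that the right side is at least 2 for small $\nu$. Then $L(t_0)\ge2/T_0$ at some $t_0\in\mathcal T$. By (13), for small $\nu$,

$$\Lambda(t_0)\ge\ell,\qquad\text{where }\ell=\min\{1/T_0,\;N^*/2\}.$$

Next we show that $\Lambda$ rises almost to $N^*$ and stays there. Put $a=\ell/(3N^*)$ and take $\rho\in(0,a/8]$. Consider a block of time of length $R^2\nu^{-3/2}$ that starts with $\Lambda\ge\ell$. By (14), the amount by which $\Lambda$ can fall within the block is at most $CR^2\nu^{1/2}\log^2(1/\nu)$, which tends to zero for fixed $R$. Also $\Lambda\le N^*A+C\nu$. Hence, for small $\nu$, we have $A\ge a$ throughout the block and $\int D\,dt\le B$, where $B$ depends only on the game and the $\gamma_i$.

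Since $a$ and $B$ do not depend on $R$, we may take $R$ from Lemma 2. At the time supplied by that lemma, (11)–(13) give $\Lambda\ge N^*(1-6\rho)$. At the end of the block, therefore, $\Lambda\ge N^*(1-7\rho)\ge\ell$, and the argument applies again to the next block. By induction,

$$\Lambda(t)\ge N^*(1-8\rho)\quad\text{for all }t\ge t_0+R^2\nu^{-3/2}.$$

At these times (12) and (13) imply $A\ge1-9\rho$ and $Q\le C\rho$. The probability of an $\varepsilon$-Nash agreement is at least $A-Q/\varepsilon^2$, which exceeds $1-\varepsilon$ if $\rho$ is chosen small. This proves (ii), with $K=T_0+R^2$.

For (i), it remains to examine the first block. There, by (11), the conditional probability that an agreement is not $\varepsilon$-Nash is at most

$$\frac{Q}{a\varepsilon^2}\le \frac{C(\nu+\sqrt D)}{a\varepsilon^2}.$$

For small $\nu$, this exceeds $\varepsilon$ only when $D\ge ca^2\varepsilon^6$. Such times have total length at most $B/(ca^2\varepsilon^6)$. Adding $T_0$ gives $T$. Q.E.D.

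The constants in Proposition 4 do not depend on how concentrated the initial densities are. Play may start from a narrow spread of compatible demands around any convention, however unequal. It may also start from any pair of densities with full support. Or it may start near one of the traps discussed by Skyrms (1996), in which half of each population demands one third and the other half demands two thirds.

The initial condition is needed in the proof because payoffs are flat when agreement is impossible. As a final example, suppose that incompatible demands are still met with a small probability. Let $n\geq2$ players divide a pie, with $x_L>0$, and let the payoffs be $u_i(x_i)h(x)$, where

$$h=1\ \text{ on }S,\qquad h=\theta\exp\Big[-k\Big(\sum_ix_i-1\Big)\Big]\ \text{ elsewhere}.$$

Here $0<\theta<1$, and $k$ is a fixed number at least as large as $\lambda$, the common value of the $\alpha_i(x_i^*)$. Unlike Nash's smoothing, this change keeps the discontinuity. For small $\theta$, every exact division is still a strict equilibrium.

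**Proposition 5.** *In this modified game, every classical solution of (3) satisfies*

$$E|x(t)-x^*|^2\le C\big(e^{-c\theta t}+\nu/\theta\big),$$

*with constants that do not depend on $\theta$, $\nu$ or the initial densities.*

*Proof*: Repeat the calculation in Proposition 1 with $\varphi_i=z_i/u_i$. The frontier term vanishes, because $\sum_iz_i=0$ there. On $S$ the integrand is at most $-c|z|^2$, as before. Outside $S$ we have $\sum_iz_i>0$, and the integrand is

$$h\sum_iz_i\,[\alpha_i(x_i)-k]\le h\sum_iz_i\,[\alpha_i(x_i)-\lambda]\le-c\theta|z|^2.$$

The function $\Phi$ lies between two positive multiples of $E|z|^2$. Hence $d\Phi/dt\le-c\theta\Phi+C\nu$, and the claim follows. Q.E.D.

## IV. Conclusion

The demand game has a continuum of strict equilibria, yet all its logit equilibria approach the Nash bargaining solution. For two players dividing a pie, the adjustment process behind the logit equilibrium also finds that solution, provided that agreement is initially possible and the noise is small. No player needs to know the other's utility. The players' own errors supply the smoothing that Nash imposed from outside. Because a convention is moved by payoff gradients, the total time spent on other terms of agreement stays bounded as the errors vanish.

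Several questions remain open. Proposition 4 confines play to a neighborhood of the Nash solution, but it does not show convergence to a single logit equilibrium at a fixed noise level. It does not cover a start at which agreement has probability zero, and its constants can be very large when that probability is small. We do not know whether the exponent $3/2$ is the best possible. With three or more players, we have located the steady states of the unmodified game, but have proved dynamic selection only for the modified game of Proposition 5.

## Appendix

### *Existence of Solutions*

Written out, (6) is the semilinear system

$$\partial_tF=\nu_1F''-(uH)'F',\qquad\partial_tH=\nu_2H''-(wF)'H',$$

with constant boundary values. The non-linear terms are locally Lipschitz from $C^1$ to $L^\infty$. The Dirichlet heat semigroup maps $L^\infty$ to $C^1$ with norm $O(t^{-1/2})$. The usual contraction argument, as in Henry (1981), gives a unique local solution that is continuous in $C^1$ and can be continued while $f$ and $g$ stay bounded. It is smooth for $t>0$ by parabolic regularity. Each density solves a linear Fokker–Planck equation with bounded drift, so it is positive for $t>0$ by the maximum principle and Hopf's lemma.

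Suppose the maximal time of existence is finite. Constants in the rest of this argument may depend on $\nu$ and on the solution. Inequality (14) holds while the solution exists, and $L$ is bounded. Thus $\int f\log f$ and $\int g\log g$ stay bounded. From (6) and Young's inequality,

$$\frac d{dt}\int(f^2+g^2)\le-c\int(f'^2+g'^2)+C\int(1+f^4+g^4).$$

We use a truncation in the manner of Biler, Hebisch and Nadzieja (1994). For $m>1$, let $f_m=\max\{f-m,0\}$. The entropy bound gives $\int f_m\le C/\log m$. By the Gagliardo–Nirenberg inequality,

$$\int f^4\le8m^4+8\int f_m^4\le8m^4+C\Big(\int f_m\Big)^2\int(f^2+f'^2).$$

The same holds for $g$. For large $m$ the derivative terms are absorbed, and Gronwall's inequality bounds $f$ and $g$ in $L^2$.

The non-linear terms then have $L^2$ norm at most $C(1+\max f+\max g)$. The heat semigroup maps $L^2$ to $C^1$ with norm $O(t^{-3/4})$. The singular Gronwall inequality (Henry, 1981, Section 7.1) therefore bounds $\max f+\max g$, a contradiction.

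### *Proof of Lemma 1*

The idea is that a small group of generous offers cannot quickly lose its payoff. Fix $r\ge1$ and define

$$U=\pi_2+rH,\qquad\kappa=\frac1{\nu_1+\nu_2},\qquad G=\int e^{-\kappa U}.$$

Write $p=\pi_2'$ and $q=rg$, so that $U'=p-q$. By (6),

$$\partial_tU=w(\nu_1f'-u'Hf+ufg)+pq-\nu_2q'.$$

We have $wf=p-w'F$ and $wf'=p'-2w'f-w''F\ge p'$. Dropping the non-negative term $uwfg$ leaves

$$\partial_tU\ge(\nu_1p-\nu_2q)'+pq-u'Hp-CH.$$

Multiply by $-\kappa e^{-\kappa U}$ and integrate by parts:

$$\frac{dG}{dt}\le-\kappa\Big[e^{-\kappa U}(\nu_1p-\nu_2q)\Big]_{x_L}^{x_H}-\kappa\int e^{-\kappa U}\Big\{\kappa(p-q)(\nu_1p-\nu_2q)+pq-u'Hp-CH\Big\}.\tag{A1}$$

Our choice of $\kappa$ removes the cross term:

$$\kappa(p-q)(\nu_1p-\nu_2q)+pq=\kappa\nu_1p^2+\kappa\nu_2q^2.$$

Since $\kappa\nu_1$ is a positive constant and $H\le1$, completing the square shows that the expression in braces is at least $-CH\ge-CU/r$. For $\kappa\ge1$ we also have $Ue^{-\kappa U}\le e^{-\kappa U}+e^{-\kappa}$.

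Let $b=\min\{1,w(x_H)\}$. At both endpoints $U\ge b$, and (8) gives $|\nu_1p-\nu_2q|\le Cr\sqrt{1+D}$. Thus (A1) implies

$$\frac{dG}{dt}\le\frac{C_1\kappa}{r}\,G+C\kappa r\,e^{-\kappa b}\sqrt{1+D},$$

where $C_1$ depends only on the game and the $\gamma_i$.

For any $x$, an agreement requires $X\le x$ or $Y\ge x$. Hence $F+H\ge A$, and initially $U\ge b\delta$. Gronwall's inequality and (15) give

$$G(t)\le C\kappa r(1+t)\exp\big[\kappa(C_1t/r-b\delta)\big].$$

For a given $t\le T_0$, apply this with $r=1+2C_1t/(b\delta)$:

$$G(t)\le C\kappa r(1+t)\,e^{-\kappa b\delta/2}.\tag{A2}$$

Suppose that $D(t)\le\nu^{-2}$, so that $|U'|\le Cr/\nu^2$ by (8). If $U<b\delta/4$ at some point, then $U<b\delta/3$ on an interval of length $c\delta\nu^2/r$. This gives $G(t)\ge c\delta\nu^2r^{-1}e^{-\kappa b\delta/3}$, which contradicts (A2) for small $\nu$, uniformly in $t\le T_0$.

Therefore $U\ge b\delta/4$ everywhere at time $t$. At the point $x$ where $rH(x)=b\delta/8$, we have $w(x)F(x)\ge b\delta/8$. By independence,

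$$A(t)\ge F(x)H(x)\ge c\delta^2/r\ge c\delta^3/(1+t).$$

Q.E.D.

### *Proof of Lemma 2*

Put $\eta=R\sqrt\nu$, and let

$$J=[x^*-3\eta,\;x^*+3\eta],\qquad J_+=[x^*+2\eta,\;x^*+3\eta].$$

We take $R$ large first and $\nu$ small afterwards. No constant below depends on $R$. Each statement has a mirror image, obtained by reflecting the interval and exchanging the players. Steps 1 and 2 concern a single time at which

$$A\ge a\quad\text{and}\quad D\le\nu^2/\eta^2.\tag{A3}$$

*Step 1: Agreements lie in a narrow band.* Apply (9) and (10) with $x-x^*$ truncated to $[-3\eta,3\eta]$. The left side of (9) is at least $-C\eta\sqrt D\ge-C\nu$. Also $E[(\psi(Y)-\psi(X))\mathbf 1_{X\le Y}]=\int_JFH$. Hence

$$E\big[(\psi(X)^2+\psi(Y)^2)\mathbf 1_{X\le Y}\big]+\int_JFH\le C\nu.\tag{A4}$$

For large $R$, the event $x^*-\eta\le X\le Y\le x^*+\eta$ therefore has probability at least $a-C/R^2\ge a/2$. Let $s_0$ be the median of $X$ on this event. Then

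$$|s_0-x^*|\le\eta,\qquad F(s_0)\ge a/4,\qquad H(s_0)\ge a/4.$$

Restricting the integral in (A4) to $[x^*+\eta,x^*+2\eta]$, and then to its mirror image, gives

$$H(x^*+2\eta)+F(x^*-2\eta)\le C_a\nu/\eta.\tag{A5}$$

*Step 2: The density is small just beyond a fall in payoff.* Fix $\tau>0$, and let $s,x\in J$ satisfy $F(s)\ge\tau$ and $H(x)\le H(s)-\tau$. We claim that

$$f(x)\le C_\tau\big(\nu+\eta D/\nu^2\big).\tag{A6}$$

Choose $\hat s\in[s-\nu,s]$ with $f(\hat s)\le1/\nu$. By (A4), $\int_{\hat s}^xH\le\nu+C\nu/\tau$. Since $\pi_1'=u'H-ug$, it follows that

$$\pi_1(x)-\pi_1(y)\le C_\tau\nu\ \text{ for }\hat s\le y\le x,\qquad\pi_1(x)-\pi_1(\hat s)\le C_\tau\nu-c\tau.$$

The logarithmic derivative of $\sqrt f\,e^{-\pi_1/(2\nu_1)}$ is $-v_1/(2\nu_1)$. Therefore

$$\sqrt{f(x)}=\sqrt{f(\hat s)}\,e^{[\pi_1(x)-\pi_1(\hat s)]/(2\nu_1)}-\frac1{2\nu_1}\int_{\hat s}^xv_1(y)\sqrt{f(y)}\,e^{[\pi_1(x)-\pi_1(y)]/(2\nu_1)}\,dy.$$

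The first term is exponentially small in $1/\nu$. By Cauchy–Schwarz, the second is at most $C_\tau\sqrt{\eta D}/\nu$ in absolute value. This proves (A6).

By (A5), we can apply (A6) to every $x\in J_+$, with $s=s_0$ and $\tau=a/8$. Inequality (A5) also bounds the mass of $g$ on $J_+$. Together these give

$$\frac1\eta\int_{J_+}(f+g)\le C_a\Big(\frac{\eta D}{\nu^2}+\frac1{R^2}\Big).\tag{A7}$$

This also holds when $D>\nu^2/\eta^2$, because its left side is at most $2/\eta$. So (A7) holds throughout the time interval in the lemma.

*Step 3: Few players insist on more than the Nash solution.* Let $\chi$ be zero to the left of $J_+$, one to its right, and linear on $J_+$. Apply (9) with $\psi=w\chi$. Wherever $\chi(x)>0$ we have $\alpha(x)\le\beta(x)$. So, by concavity of $w$, for $x\le y$,

$$\psi(x)\alpha(x)\le\chi(x)|w'(x)|\le\chi(y)|w'(y)|=\psi(y)\beta(y).$$

The expectation in (9) is therefore non-positive. Furthermore, $(\psi/w)'=\chi'$ and $(\psi/u)'\le C\chi'-c\chi$. Write the left side of (9) as $dM/dt$, where $0\le M\le C$. By (A7),

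$$\frac{dM}{dt}\le-c\nu\Pr(X>x^*+3\eta)+C_a\nu\Big(\frac{\eta D}{\nu^2}+\frac1{R^2}\Big).$$

Average this inequality and its mirror image over the time interval, whose length is $R^2\nu^{-3/2}$. The average of $\eta D/\nu^2$ is at most $B/R$, and that of $\nu^{-1}dM/dt$ is at most $C\sqrt\nu/R^2$ in absolute value. If $R$ is large enough, given $a$, $B$ and $\rho$, there is thus a time at which

$$\frac{\eta D}{\nu^2}+\Pr(X>x^*+3\eta)+\Pr(Y<x^*-3\eta)\le\rho.\tag{A8}$$

At this time $D\le\nu^2/\eta\le\nu^2/\eta^2\le\nu$, so (A3) holds.

*Step 4: Almost all remaining players agree.* At the time in (A8), define $s_1$ and $s_2$ by $F(s_1)=\rho$ and $H(s_2)=\rho$. By Step 1, both points lie in $J$ and $s_1<s_0<s_2$.

Apply (A6) with $s=s_1$ and $\tau=\rho$. The set of $x\in J$ with $H(x)\le H(s_1)-\rho$ has probability at most $C_\rho\eta\le\rho$ under $f$. Demands to the right of $J$ have probability at most $\rho$, by (A8). Demands to its left have $H(X)\ge H(s_1)$. Hence

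$$\Pr\big(H(X)>H(s_1)-\rho\big)\ge1-2\rho.\tag{A9}$$

Since $H(s_1)\ge a/4\ge2\rho$, the event in (A9) implies $H(X)>\rho$, that is, $X<s_2$. Thus $F(s_2)\ge1-2\rho$. The mirror image of this conclusion is $H(s_1)\ge1-2\rho$. Substituting it in (A9),

$$A=E[H(X)]\ge(1-2\rho)(1-3\rho)\ge1-5\rho.$$

Q.E.D.

[^1]: Let two players divide a pie, and restrict them to the demands that correspond to two divisions, in which player 1 gets $s$ or $s'>s$. The cross differences of their payoffs are $u_1(s')$ and $u_2(1-s)$. A weighted potential in the sense of Monderer and Shapley (1996) would require the ratio of these numbers to be independent of $s$ and $s'$.
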